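\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\W}{\mathcal W}
\title{\Large Exact Rates of Gaussian Approximation for the\\ Susceptible Survival and Tau Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Tai, Wang and Wells showed that, in the mixture cure model, the nonparametric estimator of the susceptible survival function converges weakly and the two-sample susceptible tau estimator is pointwise asymptotically normal. We determine how fast these Gaussian limits are approached, in the Wasserstein distance for the supremum norm on the whole time axis. For the survival estimator we find the distance up to absolute constants, for every sample size, cure fraction and continuous latency law, with no regularity assumption on the censoring law. No monotone estimator is closer to the same limit by more than a constant factor. For the tau estimator we prove a functional limit theorem with a rate, and find the exact order when the latency and censoring tails are polynomially related. In that setting the tau process can be closer to Gaussian than both survival curves from which it is computed, by a power of the sample size.
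\end{abstract}

\noindent\textbf{Keywords:} Cure mixture model, Gaussian coupling, Kaplan--Meier estimator, Kendall's tau, Sufficient follow-up, Two-sample comparison, Wasserstein distance

\section{Introduction}
Survival curves from immunotherapy trials often cross and then flatten, and a single hazard ratio describes them poorly. The mixture cure model separates two questions: how many patients become long-term survivors, and how long the others live. For the second question, Tai, Wang and Wells \cite{TWW} study a rescaled Kaplan--Meier (KM) estimator $\hat S_a$ and a two-sample process $\hat\tau_a$ modelled on Kendall's tau. Under sufficient follow-up and an integral condition, they obtain weak convergence and asymptotic linearity of $\hat S_a$, and pointwise normality of $\hat\tau_a$. These results carry no rates. Both estimators depend on a cure fraction estimated at the end of follow-up, where events are few and heavily weighted, so convergence may be slow.

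Weak convergence of the KM process on the whole line is due to Gill \cite{Gill} and Ying \cite{Ying}. Maller and Zhou \cite{MZ} treat the cure fraction, and Dobler and Musta \cite{DM} the mean lifetime of uncured patients. Chen and Lo \cite{CL} characterize rates of uniform consistency on the whole line. The closest results on the accuracy of the Gaussian approximation build on the theorem of Koml\'os, Major and Tusn\'ady (KMT) \cite{KMT}. Major and Rejt\H{o} \cite{MR} obtain the rate $n^{-1/2}\log n$ on intervals where a fixed fraction of the sample remains at risk. Cs\"org\H{o} \cite{Cs} allows arbitrary censoring but stops at a large order statistic. When the latency and censoring supports end together, such truncated approximations omit the region that, as we show, can determine the rate.

In Section~\ref{sec2} we give the exact order of the distance between $\sqrt n(\hat S_a-S_a)$ and its limit, without truncation. We also bound the remainder of the linear representation uniformly in time and identify the rate at a fixed time. Section~\ref{sec3} treats the tau process. Transferring the one-sample coupling to it gives a functional limit theorem, but in general not the right rate, which requires a second construction. Section~\ref{sec4} evaluates the rates for the latency laws simulated in \cite{TWW}. All theorems are proved in the Supplementary Material.

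\section{Approximation of the Susceptible Survival Estimator}\label{sec2}
Let $T\in(0,\infty]$ have a continuous survival function $S=1-F$ and cure fraction $\eta=S(\infty)\in[0,1)$. Continuity is also used in the proof of Theorem 1 of \cite{TWW}. Put $p=1-\eta$, $F_a=F/p$, $S_a=1-F_a$ and $\Lambda=-\log S$, and let $\zeta\le\infty$ be the right endpoint of $F_a$. The censoring time $C$ is independent of $T$, with $G(t)=\Pr(C>t)$ and $G_-(t)=G(t-)$. We observe $n$ independent copies of $X=T\wedge C$ and $\delta=I(T\le C)$. Follow-up is assumed sufficient, that is, $G>0$ on $[0,\zeta)$.

\subsection{The Estimator and Its Gaussian Limit: A Review}
Let $\hat S=1-\hat F$ be the KM estimator, $\hat p=1-\hat\eta=\hat F(\infty)$, and $\hat S_a=1-\hat F_a$ with $\hat F_a=\hat F/\hat p$. If no event is observed, set $\hat F_a=0$. For a Brownian motion $B$, define
\[
\Sigma(t)=\int_0^t\frac{dF}{S^2G_-},\qquad Z(t)=S(t)B(\Sigma(t)),\qquad Z_a=\frac{Z-F_aZ(\infty)}{p},
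\]
with $Z=0$ where $S=0$. By \cite[Theorem 1]{TWW}, $\sqrt n(\hat S_a-S_a)$ converges weakly, with limit $Z_a$, if
\begin{equation}\label{gill}
V=\int_0^\zeta\frac{dF}{G_-}<\infty .
\end{equation}
Write $\|\cdot\|$ for the supremum norm. For right-continuous processes or real variables $H,H'$, let $\W(H,H')=\inf E\|H-H'\|$, where the infimum is over all couplings.

\subsection{Exact Rates under Sufficient Follow-Up}
For integers $j\ge0$, set
\[
V_j(x)=\int_{\{j<\Lambda\le j+1\}}e^{-xG_-}\frac{dF}{G_-}.
\]
Call $\rho>0$ \emph{admissible} if
\begin{equation}\label{adm}
\sum_{j\ge0}\exp\Big\{1-\frac{\rho^2}{V_j(\sqrt n\rho)}\Big\}\le1,
\end{equation}
where terms with $V_j=0$ vanish. Let $\rho_n$ be the infimum of the admissible numbers.

\begin{theorem}\label{t1}
There is an absolute constant $c>0$ such that, for all $n\ge1$ and all $F,G$ with $\rho_n<\infty$,
\[
c\,\frac{\rho_n}{p}\le \W\big(\sqrt n(\hat S_a-S_a),Z_a\big)\le \frac1c\,\frac{\rho_n}{p}.
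\]
The lower bound remains true when $\hat S_a$ is replaced by any nonincreasing right-continuous random function. Both statements also hold for $\sqrt n(\hat S-S)$ and $Z$, with $\rho_n$ in place of $\rho_n/p$.
\end{theorem}

With long-term survivors the rate has a simpler form. Under \eqref{gill}, let $\bar\rho_n$ be the positive root of
\begin{equation}\label{root}
\rho^2=\int_0^\zeta e^{-\sqrt n\rho\,G_-}\frac{dF}{G_-}.
\end{equation}
Since $e^{1-1/v}\le v$, this root is admissible. Conversely, \eqref{adm} forces $V_j(\sqrt n\rho)\le\rho^2$ for every $j$. Hence
\[
\rho_n\le\bar\rho_n\le\sqrt V,\qquad\text{and}\qquad
\bar\rho_n\le\lceil\log(1/\eta)\rceil^{1/2}\rho_n\quad\text{if }\eta>0 .
\]
Dominated convergence gives $\bar\rho_n\to0$, so Theorem~\ref{t1} contains Theorem 1 of \cite{TWW}. It also applies beyond \eqref{gill}: if $\eta=0$ and $G=(1+\Lambda)S$, then $V=\infty$, but $V_j(0)\le1/(j+1)$ and so $\rho_n\to0$. The term $j=0$ of \eqref{adm} shows that $\rho_n$ is never of smaller order than $n^{-1/2}\log n$.

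A different quantity governs fixed times. For $\eta>0$, define
\[
L_n=\int_0^\zeta\min\Big(1,\frac1{\sqrt n\,G_-}\Big)\frac{dF}{G_-},\qquad
\phi_i(t)=\frac{\delta_iI(X_i\le t)}{S(X_i)G_-(X_i)}-\Sigma(X_i\wedge t),
\]
and the linear map $\mathcal Lx=\{Sx-\eta F_a\,x(\infty)\}/p$, so that $Z_a=\mathcal L(B\circ\Sigma)$.

\begin{theorem}\label{t2}
If $\eta>0$ and \eqref{gill} holds, then
\[
E\Big\|\sqrt n(\hat S_a-S_a)+n^{-1/2}\sum_{i=1}^n\mathcal L\phi_i\Big\|=O(n^{-1/6}L_n^{2/3}).
\]
For every $t$ with $0<S_a(t)<1$,
\[
\W\big(\sqrt n\{\hat S_a(t)-S_a(t)\},Z_a(t)\big)+n^{-1/2}\asymp L_n .
\]
In particular, this distance is $O(n^{-1/2})$ if and only if $\int_0^\zeta dF/G_-^2<\infty$.
\end{theorem}

We say that $(F,G)$ has \emph{tail index} $\kappa\in(1,\infty)$ if $\eta>0$ and $S_a\asymp G_-^{\kappa}$ on $[0,\zeta)$, and tail index $\infty$ if $G(\zeta-)>0$. For finite $\kappa$, the substitution $z=S_a(t)$ gives $\int e^{-xG_-}dF/G_-\asymp x^{1-\kappa}$ for $x\ge1$. The same substitution evaluates $L_n$, and we obtain
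\begin{equation}\label{rates}
\rho_n\asymp
\begin{cases}n^{-(\kappa-1)/(2\kappa+2)},&\kappa<\infty,\\ n^{-1/2}\log n,&\kappa=\infty,\end{cases}
\qquad
L_n\asymp
\begin{cases}n^{-(\kappa-1)/2},&\kappa<2,\\ n^{-1/2}\log n,&\kappa=2,\\ n^{-1/2},&\kappa>2.\end{cases}
\end{equation}

\section{Two-sample Application}\label{sec3}
Consider independent samples indexed by $\ell=0,1$. Let $n=n_0+n_1$, and let $n_1/n$ converge to a limit in $(0,1)$.

\subsection{The Tau Estimator in Plug-in Form}
The estimand of \cite{TWW} is $\tau_a(t)=\int_0^tS_{a,1}\,dF_{a,0}-\int_0^tS_{a,0}\,dF_{a,1}$. Their estimator is a double sum over pairs with inverse censoring weights, in which subject $j$ of group $\ell$ has the further weight $1-(1-\delta_{\ell,j})\hat\eta_\ell/\hat S_\ell(X_{\ell,j})$. Let $\hat G_\ell$ be the KM estimator of $G_\ell$. Almost surely, these further weights, summed over $X_{\ell,j}>u$, give
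\[
n_\ell\hat S_\ell(u)\hat G_\ell(u)-n_\ell\hat\eta_\ell\{\hat G_\ell(u)-\hat G_\ell(\infty)\}=n_\ell\hat p_\ell\,\hat G_\ell(u)\hat S_{a,\ell}(u),
\]
because $\hat\eta_\ell\hat G_\ell(\infty)=0$. An event at $u$ has KM mass $1/\{n_\ell\hat G_\ell(u)\}$. The double sum therefore equals
\[
\hat\tau_a(t)=\int_0^t\hat S_{a,1}\,d\hat F_{a,0}-\int_0^t\hat S_{a,0}\,d\hat F_{a,1},
\]
which we also take as the definition when a sample has no events.

\subsection{Approximation of $\hat\tau_a$}
Put $\mathcal A_\ell x(t)=S_{a,\ell}(t)x(t)+2\int_0^tx\,dF_{a,\ell}$. With $Z_{a,0}$ and $Z_{a,1}$ independent, define
\[
\mathbb T_n=\sqrt{n/n_0}\,\mathcal A_1Z_{a,0}-\sqrt{n/n_1}\,\mathcal A_0Z_{a,1},\qquad
D_n=\W\big(\sqrt n(\hat\tau_a-\tau_a),\mathbb T_n\big).
\]
The exact order is obtained under the condition
\begin{equation}\label{cross}
\int_0^\infty\frac{dF_{a,1-\ell}(t)}{G_\ell((t\wedge\zeta_\ell)-)}<\infty,\qquad \ell=0,1 .
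\end{equation}
It follows from \eqref{gill} when the groups share a censoring law, as under administrative censoring in a randomized trial.

\begin{theorem}\label{t3}
Suppose that \eqref{gill} holds in both groups.
\begin{enumerate}
\item[(i)] $D_n=O(\rho_{n_0,0}+\rho_{n_1,1})$. In particular, $\sqrt n(\hat\tau_a-\tau_a)$ converges weakly to a Gaussian process in the supremum norm on $[0,\infty]$.
\item[(ii)] If some $t_0$ satisfies $0<S_{a,\ell}(t_0)<1$ for $\ell=0,1$, then $\liminf\sqrt n\,D_n/\log n>0$.
\item[(iii)] Suppose, in addition to the hypothesis of (ii), that the groups have tail indices $\kappa_0,\kappa_1$ and that \eqref{cross} holds. With $\kappa=\min(\kappa_0,\kappa_1)$,
\[
D_n\asymp\begin{cases}n^{-(\kappa-1)/2},&1<\kappa<2,\\ n^{-1/2}\log n,&2\le\kappa\le\infty.\end{cases}
\]
\end{enumerate}
\end{theorem}

Part (i) makes Theorem 3 of \cite{TWW} uniform in time and quantitative. For every finite $\kappa$, part (iii) improves on (i) by a power of $n$. To see why, note that a late event affects $\hat S_{a,0}$ in two ways: it creates a large jump, and it changes $\hat\eta_0$. In $\hat\tau_a$ the jump is multiplied by the small factor $\hat S_{a,1}$, while the change in $\hat\eta_0$ is smoothed by the nearly Gaussian contribution of earlier events.

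\section{Rates for Beta Latency Distributions}\label{sec4}
Take $\eta>0$ and censoring uniform on $[0,1]$. For the Beta laws simulated in \cite{TWW}, Theorems~\ref{t1} and \ref{t2} give the following distances.
\begin{center}
\begin{tabular}{lccc}
\toprule
Latency law&$\kappa$&Whole curve $\hat S_a$&Fixed time\\
\midrule
Beta$(0.5,1.5)$&$3/2$&$n^{-1/10}$&$n^{-1/4}$\\
Beta$(1,2)$&$2$&$n^{-1/6}$&$n^{-1/2}\log n$\\
Beta$(1,3)$&$3$&$n^{-1/4}$&$O(n^{-1/2})$\\
Beta$(1,4)$&$4$&$n^{-3/10}$&$O(n^{-1/2})$\\
\bottomrule
\end{tabular}
\end{center}
For the non-crossing pair Beta$(1,2)$ and Beta$(1,4)$, the whole tau process has the exact rate $n^{-1/2}\log n$, although the two curves have the exact rates $n^{-1/6}$ and $n^{-3/10}$. For the crossing pair Beta$(0.5,1.5)$ and Beta$(1,4)$, its exact rate is $n^{-1/4}$.

\section{Concluding Remarks}
Condition \eqref{gill} guarantees a Gaussian limit but says little about its accuracy. With long-term survivors, the scalar equation \eqref{root} determines that accuracy for the susceptible survival curve, and no monotone modification of the estimator improves its order. The tau process is less sensitive to sparse late follow-up. Our results concern continuous latency laws and unstudentized processes, and do not give coverage errors for bootstrap bands. Outside the setting of Theorem~\ref{t3}(iii), the exact order of $D_n$ remains open in general.

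\appendix
\section*{Supplementary Material}
The symbol $\lesssim$ hides absolute constants. The letter $K$ denotes constants that may depend on the underlying laws, the limit of $n_1/n$ and a fixed time point, but not on $n$. Bounds involving $K$ are for large $n$.

\section{Technical Foundations}
We use $\Lambda$ as the time scale. Write $T=\inf\{t:\Lambda(t)\ge T^\circ\}$ with $T^\circ$ unit exponential, and replace $(T,C)$ by $(T^\circ,\Lambda(C))$. Almost surely this preserves $\delta$ and the risk sets at event times. Time now runs over $[0,b]$, where $b=\log(1/\eta)$, and
\[
S(u)=e^{-u},\quad g(u)=\Pr\{\Lambda(C)\ge u\},\quad y=Sg,\quad m=ny,\quad \Sigma(t)=\int_0^t\frac{du}{y}.
\]
The function $g$ is left-continuous and takes the place of $G_-$. Let $Y$ be the number at risk, $J=I(Y>0)$, $N$ the event counting process, and $M=N-\int Y\,du$. Put
\[
U=\int_0^\cdot\frac{dM}{y}=\sum_i\phi_i,\qquad \Delta=\hat F-F,\qquad Q=\hat S/S .
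\]
The martingale calculus below follows Gill \cite{Gill}. From $d\hat F=\hat S_-\,dN/Y$ we get $d\Delta=d\Upsilon-\Delta\,du$, where
\[
n\,d\Upsilon=\frac{dM}g+dR,\qquad dR=J\Big(\frac{Q_-m}Y-1\Big)\frac{dM}g-(1-J)\frac{Qm}g\,du .
\]
Hence $\Delta(t)=\int_0^te^{u-t}d\Upsilon$ and $(n\Delta-SU)(t)=\int_0^te^{u-t}dR$. For $x(0)=0$, integration by parts gives
\begin{equation}\label{parts}
\sup_{t\le s}\Big|\int_0^te^{u-t}dx(u)\Big|\le2\sup_{t\le s}|x(t)|.
\end{equation}
Stopped at the largest observation, $Q$ is a martingale with mean one. Thus $E(JQ)\le1$, and
\begin{equation}\label{bias}
E\{\hat F(b)-\hat F(s)\}\le F(b)-F(s).
\end{equation}

We also need a bound for the normalization. The identity $p(\hat F_a-F_a)=\Delta-\hat F_a\Delta(b)$ gives $\|\hat F_a-F_a\|\le\min(1,2\|\Delta\|/p)$. Whenever $\|\Delta\|\le x_1+x_2$ with $x_1,x_2\ge0$, it follows that
\begin{equation}\label{ratio}
\|p(\hat F_a-F_a)-\Delta+F_a\Delta(b)\|\le\min(\|\Delta\|,2\|\Delta\|^2/p)\le 8x_1^2/p+2x_2 .
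\end{equation}

\begin{lemma}\label{lin}
If $m(s)\ge1$ and $\varphi$ is deterministic with $\|\varphi\|\le1$, then
\[
E\sup_{t\le s}\Big|\int_0^t\varphi\,dR\Big|+E\sup_{t\le s}|n\Delta-SU|\lesssim\Big(\int_0^s\frac{du}{g^2}\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Fix $u\le s$ and let $\sigma=u\wedge\inf\{v:Y(v)<m(v)/2\}$. By left-continuity, $Y\ge m/2$ on $[0,\sigma]$. Since $Y/m$ is a martingale, the maximal form of Chernoff's bound gives $\Pr(\sigma<v)\le e^{-m(v)/8}$ for $v\le u$. Also $m(v)\ge m(u)e^{u-v}$.

Up to $\sigma$ we have $dQ=-Q_-dM/Y$. For an integer $q\ge2$, the drift of $Q^q$ is
\[
Q^q\big[q+Y\{(1-1/Y)^q-1\}\big]\le\tbinom q2Q^q/Y .
\]
Gronwall's inequality yields $EQ(\sigma)^q\le e^{q(q-1)/m(u)}$, and in particular $E\{Q(\sigma)-1\}^2\lesssim1/m(u)$. As $Q(u)\le Q(\sigma)e^{u-\sigma}$, the Cauchy--Schwarz inequality gives
\[
E\{Q(u)^2;\sigma<u\}\lesssim\Big(\sum_{i\ge0}e^{4i}e^{-m(u)e^i/8}\Big)^{1/2}\lesssim e^{-m(u)/32}.
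\]
At time $u$, the variable $J(Qm-Y)^2/Y$ is at most $4m(Q-1)^2+4(Y-m)^2/m$ on $\{\sigma=u\}$, and at most $Q^2m^2+Y$ on $\{\sigma<u\}$. Its mean is therefore $\lesssim1$, and Doob's inequality bounds the martingale part of $\int\varphi\,dR$ as claimed. Since $J(u)=0$ implies $\sigma<u$, we also have $E\{(1-J)Qm\}\lesssim m^{-1/2}$. The drift part is then bounded by Cauchy--Schwarz and $\int_0^sdu/m\le1$. The second supremum is handled by \eqref{parts}.
\end{proof}

We use two published coupling results.
\begin{itemize}
\item \cite[Theorem 3]{KMT}: the empirical distribution function $\mathbb U$ of $\nu\ge1$ uniform variables can be coupled with a Brownian bridge $B^\circ$ so that $\sup_u|\nu\{\mathbb U(u)-u\}-\sqrt\nu B^\circ(u)|$ exceeds $c_1\log\nu+x$ with probability at most $c_2e^{-c_3x}$, for absolute constants $c_i>0$.
\item Bobkov \cite{Bob}, extending Rio \cite{Rio}: if $x_i$ are independent and centered with total variance one, their sum can be coupled with a standard normal variable at $L^4$ distance $\lesssim(\sum E|x_i|^6)^{1/4}$. By scaling, a centered binomial variable is at $L^4$ distance $\lesssim1$ from a normal variable of the same variance.
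\end{itemize}
The second and fourth central moments of a binomial variable $\nu$, and the fact that $x\mapsto\log(1+x^2)$ is 1-Lipschitz, give
\begin{equation}\label{sqrt}
E(\sqrt\nu-\sqrt{E\nu})^4\le4,\qquad
\log(1+a\nu)\le\log(1+aE\nu)+|\sqrt\nu-\sqrt{E\nu}|\quad(0\le a\le1).
\end{equation}

\begin{lemma}\label{cell}
Let $P'$ be a law of $O=(X,\delta)$ whose sample space is split into two cells of probabilities $\pi_1,\pi_2$. Consider countably many functions $f$, each of which is, on cell $k$, a function of $X$ with finite total variation $\mathrm{TV}_k(f)$. A sample of size $\nu$ can be coupled with a centered Gaussian process $\Gamma$ with covariance $\mathrm{Cov}_{P'}$ and a variable $\Xi$ with $E\Xi^4\lesssim1$, so that for all $f$,
\begin{align*}
\Big|\sum_{i\le\nu}\{f(O_i)-P'f\}-\sqrt\nu\,\Gamma(f)\Big|&\lesssim\|f\|\Xi+\sum_k\mathrm{TV}_k(f)\{\log(1+\nu\pi_k)+\Xi\},\\
|\Gamma(f)|&\lesssim\Xi\Big\{\sqrt{\pi_1}\|f\|+\sum_k\sqrt{\pi_k}\,\mathrm{TV}_k(f)\Big\}.
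\end{align*}
\end{lemma}
\begin{proof}
Let $\nu_1,\nu_2$ be the cell counts. Couple $\nu_1-\nu\pi_1$ with $\sqrt{\nu\pi_1\pi_2}\,\gamma$, where $\gamma$ is standard normal, by Bobkov's result. Given $(\nu_1,\gamma)$, generate the observations in each cell by the quantile transform of uniforms, and apply KMT independently in the two cells. The bridges $B_1^\circ,B_2^\circ$ are independent of each other and of $(\nu_1,\gamma)$. Let $f_k$ be $f$ on cell $k$ in the quantile scale, with mean $\bar f_k$. The centered sum equals
\[
(\nu_1-\nu\pi_1)(\bar f_1-\bar f_2)-\sum_k\int\nu_k\{\mathbb U_k(u)-u\}\,df_k(u).
\]
The process $\Gamma(f)=\sqrt{\pi_1\pi_2}\,\gamma(\bar f_1-\bar f_2)-\sum_k\sqrt{\pi_k}\int B_k^\circ\,df_k$ has the required covariance and satisfies the second bound. Subtracting and applying \eqref{sqrt} to $\nu_1,\nu_2$ gives the first.
\end{proof}

\section{Theorem \ref{t1}: Exact Rate for $\hat S_a$}
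The limits are symmetric, so we work with $\hat F$ and $\hat F_a$. For $\lambda=\sqrt n\rho$, put
\[
h=\lambda g,\qquad r=nS/\lambda,\qquad I_j=(j,j+1]\cap(0,b],\qquad v_j=\int_{I_j}\frac rh\,e^{-h}du .
\]
Then $m=rh$, and $\rho$ is admissible exactly when $\sum_je^{1-1/v_j}\le1$.

\subsection{Upper Bound}
Let $\rho$ be admissible, so that every $v_j\le1$. Let $s=\sup\{u\le b:h(u)\ge1,\ r(u)\ge1\}$, with $\sup\emptyset=0$. Steps 1 and 2 are void if $s=0$.

\emph{Step 1: linearization on $[0,s]$.} For $j<s$, let $k_j^*\ge1$ be the least value of $\lfloor h\rfloor$ on $I_j\cap(0,s]$. If $j+2\le s$, then
\[
1\ge v_{j+1}\ge e^{s-j-2}e^{-2(k_j^*+1)}.
\]
Hence $s-j\le6k_j^*$ for all $j<s$, and $\sum_j(k_j^*)^{-2}\lesssim1$. It follows that $\int_0^sg^{-2}du\lesssim\lambda^2$, and Lemma~\ref{lin} gives $E\sup_{t\le s}|n\Delta-SU|\lesssim\lambda$.

\emph{Step 2: coupling on $[0,s]$.} Cut $(0,s]$ at the integers and wherever $\lfloor h\rfloor$ changes. Divide each piece, of length $L$ and with $\lfloor h\rfloor=k$, into $\lceil kL\rceil$ equal blocks. There are finitely many blocks. If $k_i$ is the value of $\lfloor h\rfloor$ on block $i$, then
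\begin{equation}\label{blocks}
\sum_{i:\ \text{block }i\,\subset I_j}k_i^{-2}\le3/k_j^* .
\end{equation}

Consider a block $(a,a']$ with value $k$ and length $l\le1/k$. With $y_+=y(a+)$, we have $1\le y_+/y\le e^{2/k}$ on it. The number $\nu$ of subjects with $X>a$ is binomial with mean $\bar\nu=ny_+$. Given the past, $y_+\{U(t)-U(a)\}$ is a sum of $\nu$ independent copies of the centered variable
\[
f_t=y_+\Big\{\frac{\delta I(X\le t)}{y(X)}-\int_a^{X\wedge t}\frac{du}y\Big\},
\]
whose covariance is $y_+\{\Sigma(t\wedge t')-\Sigma(a)\}$. Let cell 1 consist of the events in the block. Then $\pi_1\le l$ and
\[
\|f_t\|+\mathrm{TV}_1(f_t)\lesssim1,\qquad \mathrm{TV}_1(f_{a'})\lesssim1/k,\qquad \mathrm{TV}_2(f_t)\lesssim l .
\]
Since $v_j=\int_{I_j}mh^{-2}e^{-h}du\le1$, we have $\bar\nu l\lesssim k^2e^k$. Therefore
\[
\log(1+\bar\nu l)\lesssim k,\qquad l\log(1+\bar\nu)\le l\log(1+\bar\nu l)+l\log(1/l)\lesssim1 .
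\]
Apply Lemma~\ref{cell} for $t$ in a dense set containing $a'$, and use \eqref{sqrt} to replace $\nu$ by $\bar\nu$. The error $\varepsilon(t)=y_+\{U(t)-U(a)\}-\sqrt{\bar\nu}\,\Gamma(f_t)$ satisfies
\begin{equation}\label{err}
\sup_t|\varepsilon(t)|\lesssim k+\Xi',\qquad |\varepsilon(a')|\le\Xi',\qquad E\Xi'^4\lesssim1 .
\end{equation}

Treat the blocks in order, drawing $(\Gamma,\Xi)$ from its conditional law given $\nu$ and the data observed within the block. Given the past, $\Gamma$ has a fixed law and $\varepsilon(a')$ has mean zero. The Gaussian pieces $\sqrt{\bar\nu}\,\Gamma(f_t)/y_+$ are thus independent and concatenate to $\sqrt nB\circ\Sigma$. The terminal errors are martingale differences.

Put $\mathcal E=U-\sqrt nB\circ\Sigma$. For a block in $I_j$ we have $e^{-j}/y_+\le e\lambda/k$. Apply Burkholder's inequality to the completed blocks and the first bound in \eqref{err} to the current one. With \eqref{blocks}, this gives
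\[
e^{-j}\sup_{t\in I_j,\,t\le s}|\mathcal E(t)-\mathcal E(j)|\lesssim\lambda(1+\Xi_j^*),\qquad
E(\Xi_j^*)^4\lesssim\Big(\sum k_i^{-2}\Big)^2\lesssim(k_j^*)^{-2}.
\]
By Step 1, $E\max_j\Xi_j^*\lesssim1$. Summing a geometric series, we obtain $E\sup_{t\le s}|SU-\sqrt nZ|\lesssim\lambda$. Continue $B$ independently after $\Sigma(s)$.

\emph{Step 3: the interval $(s,b]$.} By monotonicity, either $r<1$ or $h<1$ throughout $(s,b)$. In the second case $\int_s^{(s+1)\wedge b}r\,du\le2e$, because every $v_j\le1$. As $r$ decays exponentially, in both cases
\begin{equation}\label{tail}
n\{F(b)-F(s)\}=\lambda\int_s^br\,du\lesssim\lambda .
\end{equation}
By \eqref{bias}, the total variation of $n\Delta$ on $(s,b]$ has mean $\lesssim\lambda$. For the Gaussian process,
\[
|Z(t)-Z(s)|\le\{F(b)-F(s)\}|B(\Sigma(s))|+S(t)|B(\Sigma(t))-B(\Sigma(s))| .
\]
Since $\Sigma(s)\le n$, the first term has mean $\lesssim\lambda/\sqrt n$. The second is $\lesssim(\lambda/\sqrt n)\sup_jO_j$, where
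\[
O_j=\frac{\sqrt n}\lambda e^{-j}\sup_{t\in I_j,\,t>s}|B(\Sigma(t))-B(\Sigma(j\vee s))| .
\]
Put $z_j=\int_{I_j\cap(s,b]}r\,du$. Separating $h<1$ from $h\ge1$ shows that $O_j$ is the maximum modulus of a Brownian motion over a time at most $e^2(ev_j+z_j)$. For $\theta=x^2/(4e^3)\ge1$, admissibility and \eqref{tail} yield
\[
\sum_j\Pr(O_j>x)\le2\sum_j(e^{-\theta/v_j}+e^{-\theta/z_j})\le2e^{-\theta}+\frac2\theta\sum_jz_j\lesssim x^{-2}.
\]
So $E\sup_jO_j\lesssim1$, and Steps 1--3 prove $E\|n\Delta-\sqrt nZ\|\lesssim\lambda$.

\emph{Step 4: normalization.} We have $\|\Delta\|\le x_1+x_2$, with $x_1=n^{-1}\sup_{t\le s}|SU|$ and $Ex_2\lesssim\lambda/n$. By \eqref{parts} and Doob's inequality, $Ex_1^2\lesssim n^{-1}\int_0^sdF/g\le\lambda p/n$. Now \eqref{ratio} gives $pE\|\sqrt n(\hat F_a-F_a)-Z_a\|\lesssim\rho$. Let $\rho$ decrease to $\rho_n$.\qed

\subsection{Lower Bound}
A monotone function cannot follow the downward movements of a Gaussian path. This principle is used for the uniform empirical process in \cite{Pos}. Here it must be applied at all levels of $g$ at once.

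Let $Z^*$ be $Z$ or $pZ_a$. Suppose that $\tilde F$ is nondecreasing and $E\|n(\tilde F-F)-\sqrt nZ^*\|\le d$, with $d>0$. For an estimator $\tilde F_a$ of $F_a$, take $\tilde F=p\tilde F_a$. Then $\Phi=nF+\sqrt nZ^*$ satisfies
\[
E\sup_{u\le u'}\{\Phi(u)-\Phi(u')\}\le2d .
\]
Take finitely many nonoverlapping intervals $(a_i,a_i']$, each inside one $I_j$. Put $\alpha_i=n\int_{a_i}^{a_i'}dF$ and $\beta_i^2=n\int_{a_i}^{a_i'}dF/g$. Let $u_i$ be the midpoint in the scale $\Sigma$, and let $\gamma_i$ be the standardization of
\[
2B(\Sigma(u_i))-B(\Sigma(a_i))-B(\Sigma(a_i')).
\]
The $\gamma_i$ are independent of each other and of $Z(b)$. Given all of them, $Z^*$ has mean zero at every $a_i$ and $a_i'$, and mean $\beta_i'\gamma_i$ at $u_i$, where $\beta_i'\ge\beta_i/(2e\sqrt n)$. Jensen's inequality gives $E\max_i\{\beta_i|\gamma_i|/(2e)-\alpha_i\}_+\le2d$. By Markov's inequality and independence,
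\begin{equation}\label{sumP}
\sum_iP_i\le\log2,\qquad P_i=\Pr\{|\gamma_i|>2e(\alpha_i+4d)/\beta_i\}.
\end{equation}

Define $h,r,v_j$ with $\lambda=d/\epsilon$, for a small absolute constant $\epsilon$. Fix $j$ with $v=v_j>0$. Since $\sum_{k\ge0}e^{-k/2}<3$, there is a $k\ge0$ with
\[
\int_{I_j\cap\{\lfloor h\rfloor=k\}}\frac rh\,du>z_1:=\frac{ve^{k/2}}3 .
\]
Put $z_0=\epsilon/(k+1)$. A subinterval of this level set with $\int r/h\,du=z\le z_0$ has $\beta=\lambda\sqrt z$ and $\alpha\le d$. Its probability in \eqref{sumP} is thus $\gtrsim\exp(-100e^2\epsilon^2/z)$. There are two cases.
\begin{itemize}
\item If $z_1\le z_0$, use one interval with $z=z_1\ge v/3$. Here $v\le3\epsilon$, so for small $\epsilon$ its probability is at least $e^{1-1/v}$.
\item If $z_1>z_0$, use $\lfloor z_1/z_0\rfloor$ intervals with $z=z_0$. Their total probability is $\gtrsim(v/\epsilon)\exp\{k/2-100e^2\epsilon(k+1)\}$. For small $\epsilon$ it is at least $v\ge e^{1-1/v}$.
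\end{itemize}
Doing this for any finite set of indices $j$, we deduce from \eqref{sumP} that $\sum_je^{1-1/v_j}\le1$. Hence $\sqrt n\rho_n\le d/\epsilon$.\qed

\section{Theorem \ref{t2}: Linear Representation and Fixed Times}
Note that $p\le\sqrt nL_n\le\sqrt nV$. Let $\epsilon=\{p/(\sqrt nL_n)\}^{1/3}\le1$ and $s=\sup\{u\le b:g(u)\ge\epsilon/\sqrt n\}$. Then $m(s)\ge\eta\epsilon\sqrt n\ge1$ for large $n$, and
\[
\int_0^s\frac{du}{g^2}\le\frac{\sqrt nL_n}{\eta\epsilon},\qquad n\{F(b)-F(s)\}\le\epsilon\sqrt nL_n .
\]
We have $d(SU)=dM/g-SU\,du$ and $E|U|\le K\sqrt n$. Together with \eqref{bias}, this shows that $SU$ and $n\Delta$ have expected total variation at most $Kn\{F(b)-F(s)\}$ on $(s,b]$. Lemma~\ref{lin} now gives $E\|n\Delta-SU\|\le K(\sqrt nL_n)^{2/3}$. Applying \eqref{ratio} with $x_1=\|SU\|/n$, for which $Ex_1^2\le K/n$, proves the first assertion.

Let $\omega=\delta/y(X)$. For fixed $t\in(0,b)$, the variable $-\mathcal L\phi(t)$ equals $\eta F_a(t)\omega/p$ plus a bounded variable. Its variance is positive, since its martingale integrand does not vanish on $(t,b)$. Moreover, $E\{\omega^2\min(1,\omega/\sqrt n)\}\asymp L_n$. For independent centered $x_i$ with total variance one, Stein's method gives $\W(\sum x_i,N(0,1))\lesssim\sum E\{x_i^2\min(1,|x_i|)\}$ \cite{CS}. This proves the upper bound.

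For the lower bound we use characteristic functions, as in Hall \cite{Hall}. Let $x_1,\dots,x_n$ be independent and centered, with $Ex_j^2\le K/n$ and total variance $\varsigma^2$. Suppose that
\[
\Theta=\sum_jE(e^{\mathrm ix_j}-1-\mathrm ix_j+x_j^2/2)\to0 .
\]
The characteristic function of their sum at $1$ is $\exp\{-\varsigma^2/2+\Theta+O(1/n)\}$. Since $e^{\mathrm ix}$ is 1-Lipschitz and $\cos x-1+x^2/2\gtrsim x^2I(|x|>1)$,
\begin{equation}\label{cf}
\W\Big(\sum_jx_j,N(0,\varsigma^2)\Big)\ge\frac{|\Theta|}K-\frac Kn,\qquad
\operatorname{Re}\Theta\gtrsim\sum_jE(x_j^2;|x_j|>1).
\end{equation}
Take $x_j=-\mathcal L\phi_j(t)/\sqrt n$. Then $|\Theta|\le KL_n\to0$ and $x_j\ge-K/\sqrt n$. Hence
\[
-\operatorname{Im}\Theta=\sum_jE(x_j-\sin x_j)\ge\frac17\sum_jE(x_j^3;0\le x_j\le1)-\frac K{\sqrt n}.
\]
Adding the real part gives $|\Theta|\ge L_n/K-K/\sqrt n$. The remainder is absorbed using $n^{-1/6}L_n^{2/3}\le aL_n+a^{-2}n^{-1/2}$ with $a$ small. Finally, $\sqrt nL_n$ increases to $\int dF/G_-^2$.\qed

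\section{Theorem \ref{t3}: Exact Rate for $\hat\tau_a$}
\subsection{Expansion and Proof of (i)}
In one sample, take the admissible value $\rho=\sqrt V$ and the corresponding $s$ from the proof of Theorem~\ref{t1}. For a bounded deterministic $\varphi$, put $\bar\varphi(u)=\int_u^se^{u-v}\varphi(v)\,dv$. On $[0,s]$ we have $|\bar\varphi|\le\|\varphi\|$ and
\[
\varphi\,d\Delta=(\varphi-\bar\varphi)\,d\Upsilon+d(\bar\varphi\Delta).
\]
Lemma~\ref{lin}, Doob's inequality, \eqref{parts}, \eqref{bias} and \eqref{tail} give $E\sup_t|\int_0^t\varphi\,d\Delta|\le K\|\varphi\|/\sqrt n$. The same bound holds for $\alpha=\hat F_a-F_a=\{\Delta-\hat F_a\Delta(b)\}/p$ in place of $\Delta$.

In the original time scale, integration by parts gives
\[
\hat\tau_a-\tau_a=\mathcal A_1\alpha_0-\mathcal A_0\alpha_1+\int_0^\cdot\alpha_0\,d\alpha_1-\int_0^\cdot\alpha_1\,d\alpha_0 .
\]
In each integral, condition on the sample that determines the integrand. This yields
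\begin{equation}\label{expand}
E\|\hat\tau_a-\tau_a-\mathcal A_1\alpha_0+\mathcal A_0\alpha_1\|\le K/n .
\end{equation}
Since $\|\mathcal A_\ell x\|\le2\|x\|$, part (i) follows by applying Theorem~\ref{t1} independently in the two groups.\qed

\subsection{Proof of (ii)}
We look for a short interval with unusually many events, following Erd\H{o}s and R\'enyi \cite{ER}. By consistency, with probability tending to one, every event in $[0,t_0]$ moves $\hat\tau_a$ by an amount between $1/(Kn)$ and $K/n$. The move is upward for group 0 and downward for group 1.

Cut $[0,t_0]$ into intervals of $(F_0+F_1)$-mass $\epsilon\log n/n$, discarding the remainder. Here $\epsilon$ is small and $K$ will not depend on it. One group, say group 0, has at least half the mass in at least $n/(K\log n)$ intervals. In each of these, its event count is binomial with mean $a\in[\epsilon\log n/K,\epsilon\log n]$. The count reaches $k=\lceil\epsilon^{1/4}\log n\rceil$ with probability at least $(a/k)^ke^{-2a}\ge n^{-1/2}$.

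Multinomial counts satisfy $\Pr(N_i<k\text{ for all }i)\le\prod_i\Pr(N_i<k)$ \cite{Mal}. So some count reaches $k$ with probability tending to one. By independence and Markov's inequality, the first such interval contains at most $\sqrt\epsilon\log n$ events of group 1 with probability at least $1-\sqrt\epsilon$. Also, $\tau_a$ changes by at most $K\epsilon\log n/n$ on any interval. Thus the largest absolute increment of $\sqrt n(\hat\tau_a-\tau_a)$ over the intervals has mean at least
\[
(\epsilon^{1/4}/K-K\sqrt\epsilon)\,n^{-1/2}\log n .
\]
The corresponding increments of $\mathbb T_n$ are Gaussian with variance at most $K\epsilon\log n/n$, so their largest modulus has mean at most $K\sqrt\epsilon\,n^{-1/2}\log n$. The largest absolute increment is a 2-Lipschitz functional. A small fixed $\epsilon$ completes the proof.\qed

\subsection{A Weighted Coupling}
Return to one sample in the scale $\Lambda$. For a probability measure $\mu$ on $[0,b]$, define the seminorm
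\[
\|x\|_\mu=\int\sup_{u\le t}|x(b)-x(u)|\,d\mu(t)\le2\|x\| .
\]

\begin{lemma}\label{weighted}
If the tail index $\kappa$ is finite and $\int d\mu/g<\infty$, there is a coupling with
\[
E\|U-\sqrt nB\circ\Sigma\|_\mu\le K(\log n+n^{1-\kappa/2}).
\]
\end{lemma}
\begin{proof}
We replace the data by Gaussian variables one time block at a time, from early to late. The blocks already replaced smooth the next replacement, which combines Lemma~\ref{cell} with Lindeberg's method.

\emph{Step 1: reduction.} It suffices to prove the bound with $u$ restricted to a finite grid containing $0$ and $b$, with $K$ independent of the grid. Indeed, let the grids increase to a dense set containing the atoms of $\mu$. Couplings with fixed marginals on the countable product space are tight, and a weak limit satisfies the bound by monotone convergence. On a finite grid, Kantorovich duality and mollification reduce the problem to bounding $|Ef(U)-Ef(\sqrt nB\circ\Sigma)|$ for smooth $f$ with bounded derivatives that is 1-Lipschitz for $\|\cdot\|_\mu$.

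\emph{Step 2: intermediate processes.} For $k\ge0$, put
\[
t_k=b(1-2^{-k}),\qquad w_k=2^{k/\kappa},\qquad \sigma_k^2=2^{-k}w_k=w_k^{1-\kappa}.
\]
Let $q_0=q_1=q_2=1$ and $q_k=\mu(t_{k-2},b]$ for $k\ge3$. Since $g(u)^\kappa\asymp b-u$, we have $1/y\asymp w_k$ on $(t_{k-1},t_k]$, and the assumption on $\mu$ gives
\begin{equation}\label{summable}
\sum_kq_kw_k\le K .
\end{equation}
Let $A_0=\{\delta=0\}$, $A_k=\{\delta=1,\ t_{k-1}<X\le t_k\}$ and $\bar A_k=A_0\cup\dots\cup A_k$. Then $\Pr(\bar A_k)\ge\eta$ and $\Pr(A_k)\asymp\sigma_k^2/w_k^2$.

Regard $\phi$ as a vector-valued function of one observation $O$, and put $\bar\phi_k=E(\phi\mid\bar A_k)$. Let $\phi^{(k)}$ equal $\bar\phi_k$ on $\bar A_k$ and $\phi$ elsewhere. As $E\phi=0$ and $E(\|\phi\|;\bar A_k^c)\le K2^{-k}$, we have $\|\bar\phi_k\|\le K2^{-k}$. Let $\mathbb G$ be an isonormal Gaussian process over the law of $O$, independent of the data, and define
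\[
H_k=\sum_i\phi^{(k)}(O_i)+\mathcal G_k,\qquad \mathcal G_k=\sqrt n\,\mathbb G(\phi-\phi^{(k)}).
\]
The $\phi^{(k)}$ are conditional expectations along decreasing $\sigma$-fields. Hence, for $d_k=\phi^{(k-1)}-\phi^{(k)}$, the vector $\mathbb G(d_k)$ is independent of $\mathcal G_{k-1}$. The function $d_k$ vanishes off $\bar A_k$. On $\bar A_k$ it is the conditionally centered version of $I_{A_k}(\phi-\bar\phi_{k-1})$. The second bound of Lemma~\ref{cell} gives $E\|\mathbb G(d_k)\|\le K\sigma_k$.

To compare $U$ with $H_1$, condition on the observations outside $\bar A_1$ and use the cells $A_1,A_0$, on which the coordinates of $\phi$ are uniformly bounded in supremum and variation. Lemma~\ref{cell} and \eqref{sqrt} give $|Ef(U)-Ef(H_1)|\le K\log n$. At the other end, $\mathbb G(\phi)$ has the law of $B\circ\Sigma$ and $\phi^{(k)}=\sum_{j>k}d_j$ in $L^2$. So
\[
E\|H_k-\sqrt n\,\mathbb G(\phi)\|\le K(n2^{-k}+\sqrt n\sigma_k),
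\]
which is at most $1$ for some $k=\bar k\le K\log n$. It remains to compare $H_{k-1}$ with $H_k$ for $2\le k\le\bar k$.

\emph{Step 3: directions smoothed by $\mathcal G_{k-1}$.} Let $\beta_0=0$. For $j\ge1$, let $\beta_j$ be $0$ up to $t_{j-1}$, linear on $[t_{j-1},t_j]$, and $1$ afterwards. Define
\[
e_0^\circ=-\Sigma(\cdot\wedge t_{k-1}),\qquad e_j^\circ=\beta_j-\beta_{j-1}\quad(1\le j<k),\qquad \theta_j=\int(e_j^\circ)'\,dM_1,
\]
where $M_1$ is the event martingale of one observation. Then $E\theta_j=0$, $E(\theta_j\phi)=e_j^\circ$ and $E\theta_j^2\le K/\sigma_j^2$. Off $\bar A_{k-1}$, the variable $\theta_j$ equals the constant $-e_j^\circ(b)$. Therefore
\[
e_j:=E\{\theta_j(\phi-\phi^{(k-1)})\}=e_j^\circ-e_j^\circ(b)\bar\phi_{k-1}.
\]
For $j\ge2$, the function $e_j=e_j^\circ$ vanishes on $[0,t_{j-2}]$ and at $b$. Thus $\|e_j\|_\mu\le Kq_j$ for all $j<k$.

For a bounded smooth function $\Psi$, Gaussian integration by parts against $\mathbb G(\theta_j)$ and against $\mathbb G(\theta_i)\mathbb G(\theta_j)-E\theta_i\theta_j$ gives
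\begin{equation}\label{ibp}
|E\,\partial_{e_j}\Psi(\mathcal G_{k-1})|\le\frac{K\|\Psi\|}{\sqrt n\,\sigma_j},\qquad
|E\,\partial_{e_i}\partial_{e_j}\Psi(\mathcal G_{k-1})|\le\frac{K\|\Psi\|}{n\sigma_i\sigma_j}.
\end{equation}
Condition on the observations outside $\bar A_k$. This fixes $x_0=\sum_i\phi^{(k)}(O_i)$ and the number $\nu$ of observations in $\bar A_k$. For $a\in\mathbb R^k$, put
\[
\chi(a,z)=Ef\Big(x_0+\mathcal G_{k-1}+\sum_{j<k}a_je_j+z\Big).
\]
In a mixed derivative with respect to $a$, leave the derivative of largest index on $f$ and remove the others by \eqref{ibp}. Since $\sum_{i\le j}1/\sigma_i\le K/\sigma_j$, we get the uniform bounds
\begin{equation}\label{deriv}
\sum_{i,j}|\partial_{ij}\chi|\le\frac K{\sqrt n}\sum_{j<k}\frac{q_j}{\sigma_j},\qquad
\sum_{i,j,l}|\partial_{ijl}\chi|\le\frac Kn\sum_{j<k}\frac{q_j}{\sigma_j^2}.
\end{equation}
The function $f(\cdot+z)-f$ is bounded by $\|z\|_\mu$, so \eqref{ibp} also gives
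\begin{equation}\label{mixed}
\sum_j|\partial_j\chi(a,z)-\partial_j\chi(a,0)|\le\frac{K\|z\|_\mu}{\sqrt n\,\sigma_k}.
\end{equation}

\emph{Step 4: one replacement.} Recall that $\omega=\delta/y(X)$. Decompose
\[
I_{A_k}(\phi-\bar\phi_{k-1})=\sum_{j<k}a_j(O)e_j+z(O),\qquad a_0=I_{A_k},\quad a_j=\omega I_{A_k}\ \ (j\ge1).
\]
Then $z=0$ off $A_k$, and on $A_k$,
\[
z(t)=\omega\{I(X\le t)-\beta_{k-1}(t)\}
+\big[\{\omega-1-\Sigma(t_{k-1})\}\bar\phi_{k-1}(t)-\Sigma(X\wedge t)+\Sigma(t_{k-1}\wedge t)\big].
\]
The first term vanishes for $t\le t_{k-2}$ and for $t=b$, and its supremum and variation in $X$ are at most $Kw_k$. For the term in square brackets they are at most $K\sigma_k^2$.

Let $(\mathbf a,\mathbf z)$ be the conditionally centered sums of $(a,z)$ over the $\nu$ observations in $\bar A_k$. Apply Lemma~\ref{cell} with the cells $A_k,\bar A_{k-1}$ to obtain their Gaussian counterparts $(\tilde{\mathbf a},\tilde{\mathbf z})$. Put $\epsilon_k=q_kw_k+\sigma_k^2$. In $L^2$ norm,
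\[
\max_j|\mathbf a_j-\tilde{\mathbf a}_j|\le Kw_k\log n,\qquad
\|\mathbf z-\tilde{\mathbf z}\|_\mu\le K\epsilon_k\log n,\qquad
\|\tilde{\mathbf z}\|_\mu\le K\epsilon_k\frac{\sqrt n\,\sigma_k}{w_k}.
\]
In $\chi(\mathbf a,\mathbf z)-\chi(\mathbf a,0)$, first replace $\mathbf z$ by $\tilde{\mathbf z}$ using the Lipschitz property of $f$. Then replace $\mathbf a$ by $\tilde{\mathbf a}$ using \eqref{mixed} and Cauchy--Schwarz. The result is
\[
|E\chi(\mathbf a,\mathbf z)-E\chi(\tilde{\mathbf a},\tilde{\mathbf z})|\le K\epsilon_k\log n+|E\chi(\mathbf a,0)-E\chi(\tilde{\mathbf a},0)| .
\]
Each summand of $\mathbf a$ has only two distinct coordinates. In the maximum norm, it and its Gaussian counterpart have second moment at most $K\sigma_k^2$ and third moment at most $K\sigma_k^2w_k$. Exchange the summands one at a time, using Taylor's formula of first or second order and \eqref{deriv}. The last term of the preceding display is then at most $K\epsilon_k'$, where
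\[
\epsilon_k'=\sigma_k^2\min\Big\{\sqrt n\sum_{j<k}\frac{q_j}{\sigma_j},\ w_k\sum_{j<k}\frac{q_j}{\sigma_j^2}\Big\}.
\]
Finally, by \eqref{sqrt}, changing the factor $\sqrt\nu$ of the new Gaussian vector to $\sqrt{E\nu}$ costs at most $K\sigma_k$ on average. After this change the vector has the law of $\sqrt n\,\mathbb G(d_k)$. We have shown that
\[
|Ef(H_{k-1})-Ef(H_k)|\le K(\epsilon_k\log n+\epsilon_k'+\sigma_k).
\]

\emph{Step 5: summation.} By \eqref{summable}, $\sum_k(\epsilon_k+\sigma_k)\le K$. If $\kappa\ge2$, then
\[
\epsilon_k'\le\sum_{j<k}q_jw_j(w_j/w_k)^{\kappa-2}\le K,
\]
and there are at most $K\log n$ terms. If $\kappa<2$, then $q_j/\sigma_j\le q_j/\sigma_j^2\le q_jw_j$, so
\[
\sum_k\epsilon_k'\le K\sum_kw_k^{1-\kappa}\min(\sqrt n,w_k)\le Kn^{1-\kappa/2}.\qedhere
\]
\end{proof}

\subsection{Proof of (iii)}
By \eqref{expand}, for the upper bound it is enough to couple $\sqrt{n_\ell}\,\mathcal A_{1-\ell}\alpha_\ell$ with $\mathcal A_{1-\ell}Z_{a,\ell}$ in each group. If $\kappa_\ell=\infty$, Theorem~\ref{t1} does this at cost $Kn^{-1/2}\log n$.

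If $\kappa_\ell<\infty$, Theorem~\ref{t2} replaces $\sqrt{n_\ell}\,\alpha_\ell$ by $\mathcal L_\ell U_\ell/\sqrt{n_\ell}$ at cost $O(L_{n,\ell})$, which by \eqref{rates} is within the claimed rate. Let $\mu$ be the image of $F_{a,1-\ell}$ under $\Lambda_\ell$. Since $g_\ell(\Lambda_\ell(t))\ge G_\ell((t\wedge\zeta_\ell)-)$, condition \eqref{cross} gives $\int d\mu/g_\ell<\infty$. For $x(0)=0$,
\[
|\mathcal L_\ell x(t)|\le\frac2{p_\ell}\sup_{u\le t}|x(b)-x(u)|,
\]
and in the original time scale,
\[
\|\mathcal A_{1-\ell}x\|\le2\int\sup_{u\le t}|x(u)|\,dF_{a,1-\ell}(t).
\]
So $\mathcal A_{1-\ell}\mathcal L_\ell$ is bounded from $\|\cdot\|_\mu$ to the supremum norm, and Lemma~\ref{weighted} completes the upper bound.

For $\kappa\ge2$, the lower bound is part (ii). Let $\kappa<2$, say $\kappa=\kappa_0$. By \eqref{expand} and Theorem~\ref{t2}, the variable $\sqrt n\{\hat\tau_a(t_0)-\tau_a(t_0)\}$ is within distance $o(n^{-(\kappa-1)/2})$ of a sum of $n$ independent centered variables, each of variance $O(1/n)$, whose total variance is that of $\mathbb T_n(t_0)$. If $\kappa_1=\infty$, we use Theorem~\ref{t1} for group 1 and take its summands to be Gaussian. The summands of group 0 are
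\[
x_j=\frac{\sqrt n}{n_0}\{-a\omega_j+O(1)\},\qquad a=\frac{\eta_0}{p_0}\mathcal A_1F_{a,0}(t_0)>0,
\]
with a uniformly bounded $O(1)$ term. In \eqref{cf} we therefore have $\Theta\to0$ and
\[
\operatorname{Re}\Theta\ge K^{-1}E(\omega^2;\omega>K\sqrt n)\asymp n^{-(\kappa-1)/2}.
\]
Since $D_n$ dominates the distance at $t_0$, the proof is complete.\qed

\end{document}
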